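\documentclass[10pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Chains of spins and stability relations for multi-overlaps
  in the Viana-Bray model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the Aizenman-Contucci relations, and of their
analogues for multi-overlaps of all even orders, in the Viana-Bray dilute
spin glass with symmetric couplings and no external field. The relations
hold in the thermodynamic limit for the unperturbed Gibbs measure, at every
connectivity and every positive temperature, with no average over the
parameters. The idea is that a chain of spins acts as a single weak bond,
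and that the random graph contains so many chains that one more goes
unnoticed. Varying the length of the chain separates the relations from one
another. We also deduce stochastic stability under the addition of a
Poisson number, of fixed mean, of random bonds of any given strength.
\end{abstract}


\section{Introduction}

The Aizenman-Contucci (AC) relations \cite{ac} are linear constraints on
the overlaps of a spin glass. They express stochastic stability, that is,
the insensitivity of the quenched state to small random perturbations, and
they are close relatives of the Ghirlanda-Guerra identities \cite{gg}. In
dilute systems such as the Viana-Bray (VB) model \cite{vb} one expects a
family of such relations for each even multi-overlap. Franz, Leone and
Toninelli \cite{flt} derived relations of this kind from self-averaging,
for generic values of the parameters; see also De Sanctis and Franz
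\cite{dsf}. Barra and De Sanctis took them as the main result of
\cite{bds} (Theorem 4 there). They obtained them by expanding, order by
order, the response of the free energy to extra bonds at an auxiliary
inverse temperature $\beta'$, under a regularity assumption on the
parameters. That expansion was pursued in \cite{sb1}.

The difficulty lies in the strength of the extra bonds. Bonds of the same
kind as those of the model just shift the connectivity, but stability with
respect to them only says that one infinite series of relations sums to
zero. To separate its terms one needs bonds of other strengths, and these
are not a shift of the connectivity. Sollich and Barra \cite{sb2} drew
attention to this problem of separation. They wrote down the whole
hierarchy in the form we use (equation (14) there) and derived it by
assuming stochastic stability for generic $\beta'$, noting that their
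argument is not a rigorous proof. Another way out is to build the missing
bonds into the Hamiltonian. Together with concentration of the free energy,
this gives stronger identities, of Ghirlanda-Guerra type, but for a
perturbed model; see Panchenko \cite{pan}.

Our observation is that the VB model already contains the missing bonds.
For couplings $\pm1$, a chain of $k$ bonds is equivalent to one bond with
$\tanh\beta'=\tanh^k\beta$, and the random graph has of order $N$ chains of
each fixed length. A second moment bound for their number then gives the
whole hierarchy at once. The proof consists of two elementary lemmas and an
induction. It does not involve the free energy, so it needs no convexity,
no perturbation and no exceptional set of parameters. It covers any
symmetric law of the couplings, in zero external field.

The separate ingredients are known. The expansion for one added bond is the
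computation behind the streaming equations of \cite{bds,sb2}. The summation
over a chain is the classical decoration transformation \cite{fisher}.
Stretching edges into paths to reach new values of the coupling is a
standard device in the complexity theory of partition functions \cite{jvw}.
The variance is computed by size biasing, as in \cite{gr}, and random
graphs with a prescribed cavity are used in a similar spirit in \cite{cp}.
We are not aware of an earlier use of chains to prove overlap identities.

Section \ref{model} fixes the notation and Section \ref{bond} computes the
effect of one bond. Section \ref{chains} states and proves the theorem. In
Section \ref{stab}, which is not needed for the proof, we recover the
stability statement from which \cite{bds} starts. After some concluding
remarks, an appendix spells out the low order relations for comparison with
the literature.


\section{Model and notation}\label{model}

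Let $\alpha,\beta\in[0,\infty)$ be the connectivity and the inverse
temperature, and let $J$ be a real random variable with symmetric law. No
moment of $J$ is required; the case of \cite{bds} is $J=\pm1$. The VB
Hamiltonian on $\{-1,+1\}^N$ is
$$
H_N(\sigma)=-\sum_{\nu=1}^{P_{\alpha N}}
J_\nu\sigma_{i_\nu}\sigma_{j_\nu}\ ,
$$
where $P_\zeta$ is Poisson of mean $\zeta$, the $J_\nu$ are copies of $J$,
the $i_\nu,j_\nu$ are uniform in $\{1,\ldots,N\}$, and all these variables
are independent. Terms with $i_\nu=j_\nu$ are constants, and we discard
them. The bonds then form a multigraph $G$ in which the numbers of bonds
between the various pairs of distinct points are independent Poisson
variables of mean
$$
p=2\alpha/N\ .
$$
Given $G$, the bonds carry independent copies of $J$.

We write $\omega$ for the Gibbs measure, proportional to
$\exp(-\beta H_N)$, and $\Omega$ for its product over the replicas
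$\sigma^1,\sigma^2,\ldots$. The expectation over the disorder is $\E$, and
$\langle\cdot\rangle=\E\Omega(\cdot)$. For a finite set $S$ of replicas the
multi-overlap is
$$
q_S=\frac1N\sum_{i=1}^N\prod_{a\in S}\sigma_i^a\ ,\qquad q_\emptyset=1\ .
$$
An {\sl observable of $s$ replicas}, $s\geq1$, is a continuous function,
not depending on $N$, of the variables $q_S\in[-1,1]$,
$S\subseteq\{1,\ldots,s\}$. Every polynomial in the multi-overlaps is an
observable.

Following \cite{sb2}, we define for $s\geq1$ and $n\geq0$
\begin{equation}\label{defC}
C_{s,n}=\sum_{\substack{S\subseteq\{1,\ldots,s\},\ l\geq0\\ |S|+l=2n}}
(-1)^l\binom{s+l-1}{l}\,q^2_{S\cup\{s+1,\ldots,s+l\}}\ .
\end{equation}
Thus $C_{s,0}=1$, and
\begin{equation}\label{C1}
C_{s,1}=\sum_{1\leq a<b\leq s}q^2_{ab}-s\sum_{a=1}^s q^2_{a,s+1}
+\frac{s(s+1)}2\,q^2_{s+1,s+2}
\end{equation}
is the usual AC polynomial.


\section{The response to one bond}\label{bond}

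A bond of coupling $J$ between $i$ and $j$ multiplies the weight of a
configuration by a constant times $1+t\sigma_i\sigma_j$, with
$t=\tanh(\beta J)$. The polynomials (\ref{defC}) are the Taylor
coefficients of its effect.

\begin{lemma}\label{one}
Let $\omega$ be any probability measure on $\{-1,+1\}^N$, and let $\Phi$ be
a function of $s$ replicas with $|\Phi|\leq1$. Let $T\in(-1,1)$ be a
symmetric random variable and let $i,j$ be uniform in $\{1,\ldots,N\}$, the
three being independent. Denote by $\Omega^+$ the replica measure obtained
after reweighting $\omega$ by $1+T\sigma_i\sigma_j$. Then for every
$n\geq0$
$$
\Big|\E\,\Omega^+(\Phi)-\sum_{m=0}^n\E(T^{2m})\,\Omega(\Phi C_{s,m})\Big|
\leq K\,\E(T^{2n+2})\ ,\qquad K=3^s4^{2n+2}\ .
$$
\end{lemma}
\textbf{Proof}. Fix $i,j$ and $T=t$. Then
\begin{equation}\label{series}
\Omega^+(\Phi)=
\frac{\Omega\big[\Phi\prod_{a=1}^s(1+t\sigma^a_i\sigma^a_j)\big]}
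{(1+t\,\omega(\sigma_i\sigma_j))^s}=\sum_{k\geq0}g_kt^k\ .
\end{equation}
Expanding the product and the denominator, and writing
$\omega(\sigma_i\sigma_j)^l$ by means of $l$ new replicas, we find
$$
g_k=\sum_{\substack{S\subseteq\{1,\ldots,s\},\ l\geq0\\ |S|+l=k}}
(-1)^l\binom{s+l-1}{l}\,
\Omega\Big[\Phi\prod_{a\in S\cup\{s+1,\ldots,s+l\}}
\sigma^a_i\sigma^a_j\Big]\ .
$$
Hence the average of $g_{2m}$ over $i,j$ is $\Omega(\Phi C_{s,m})$.
Moreover $|g_k|\leq b_k$, where $\sum_kb_kt^k=((1+t)/(1-t))^s$, and so
$\sum_k|g_k|2^{-k}\leq3^s$.

Consider the remainder of (\ref{series}) after the order $2n+1$. For
$|t|\leq1/2$ its modulus is at most $3^s(2t)^{2n+2}$. For $|t|>1/2$ it is
at most $1+3^s2^{2n+1}$, because $|\Omega^+(\Phi)|\leq1$. In both cases it
is at most $Kt^{2n+2}$. Now take the expectation, in which the odd powers
of $T$ vanish. $\Box$


\section{Stability relations from chains of spins}\label{chains}

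Our goal is the following

\begin{theorem}\label{main}
In the VB model with symmetric couplings and no external field, for all
$\alpha,\beta\in[0,\infty)$, every observable $\Phi$ of $s$ replicas and
every $n\geq1$,
\begin{equation}\label{all}
\lim_{N\to\infty}\langle\Phi\,C_{s,n}\rangle=0\ .
\end{equation}
In particular:
\begin{enumerate}
\item all the AC relations hold ($n=1$, $\Phi$ a polynomial in the
2-overlaps), for example
$$
\langle q_{12}^2q_{13}^2\rangle=\frac14\langle q_{12}^4\rangle
+\frac34\langle q_{12}^2q_{34}^2\rangle+o(1)\ ;
$$
\item their analogues for multi-overlaps hold, for example
$$
\langle q_{1234}^2q_{15}^2\rangle
=\frac38\langle q_{1234}^2q_{12}^2\rangle
+\frac58\langle q_{1234}^2q_{56}^2\rangle+o(1)\ .
$$
\end{enumerate}
\end{theorem}
We do not assume, or claim, that the individual averages converge. Along
any sequence of sizes on which they do, their limits satisfy the relations
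exactly.

We will compare the system with one in which a chain is present, either
detached from the other spins or attached to them at both ends.

\begin{definition}
Let $r\geq2$ and $d\in\{0,2\}$. An ordered tuple $(v_1,\ldots,v_r)$ of
distinct points is a {\bf $d$-chain} of $G$ if the bonds touching these
points are exactly the following:
\begin{itemize}
\item one bond between $v_\ell$ and $v_{\ell+1}$, for each $\ell<r$;
\item if $d=2$, one bond from $v_1$ and one from $v_r$ to points outside
the tuple (possibly the same point).
\end{itemize}
We denote by $A_d$ the event that $(1,\ldots,r)$ is a $d$-chain.
\end{definition}

\begin{lemma}\label{unseen}
Fix $\alpha>0$, $r\geq2$ and $d\in\{0,2\}$. For every observable $\Psi$,
$$
\E[\Omega(\Psi)\mid A_d]=\langle\Psi\rangle+O(N^{-1/2})\ .
$$
\end{lemma}
\textbf{Proof}. We may assume $|\Psi|\leq1$. Let
$F=\E[\Omega(\Psi)\mid G]$, and let $X$ be the number of $d$-chains of $G$.
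Both are functions of $G$ invariant under relabelling of the points. For
any such function $Y$, writing $X$ as a sum over tuples gives
$\E(YX)=\E X\cdot\E[Y\mid A_d]$. We use this with $Y=F$, then apply the
Cauchy-Schwarz inequality, and then use it with $Y=X$:
\begin{equation}\label{bias}
\big(\E[F\mid A_d]-\E F\big)^2=\frac{\mathrm{Cov}(F,X)^2}{(\E X)^2}
\leq\frac{\mathrm{Var}\,X}{(\E X)^2}=\frac{\E[X\mid A_d]-\E X}{\E X}\ .
\end{equation}
The last denominator is of order $N$, since
\begin{align*}
\E X&=\frac{N!}{(N-r)!}\;p^{r-1}\,\big(p(N-r)\big)^d\,
e^{-p\left(\binom r2+r(N-r)\right)}\\
&\sim N(2\alpha)^{r-1+d}e^{-2\alpha r}\ .
\end{align*}

It remains to see that the last numerator is bounded. The points of a chain
have degree at most two. So a chain through a given point is determined by
the position of that point in the tuple and by the next point (the previous
one, if the position is the last). Hence a point lies in at most $2r$
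chains. Adding or deleting a bond only affects the tuples containing one of
its ends, and therefore changes $X$ by at most $4r$. Now a sample of $G$
conditioned on $A_d$ is obtained from an unconditioned one by deleting the
bonds that touch $1,\ldots,r$, whose mean number is at most $2\alpha r$,
and inserting at most $r+1$ new ones. Thus the numerator is at most
$4r(2\alpha r+r+1)$. $\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{main}}. If $\alpha=0$, or $\beta J=0$ almost
surely, then $\omega$ is uniform, $\langle q_S^2\rangle=1/N$ for
$S\neq\emptyset$, and (\ref{all}) is clear. In all other cases the numbers
$$
\mu_m=\E\tanh^{2m}(\beta J)\ ,\qquad m\geq1\ ,
$$
are positive and strictly decreasing; we set $\mu_0=1$. We may assume
$|\Phi|\leq1$.

Fix $r\geq2$, and call {\sl bulk} the system formed by the points
$r+1,\ldots,N$ and the bonds among them. Its disorder is independent of
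$A_0$ and of $A_2$. Let $\omega',\Omega'$ be its Gibbs and replica
measures, and let $\Psi'$ be an observable $\Psi$ evaluated at the
multi-overlaps of the $N-r$ bulk spins. These differ from the $q_S$ by at
most $2r/N$, so $\Psi-\Psi'\to0$ uniformly.

On $A_0$ the marginal of $\omega$ on the bulk is $\omega'$. By Lemma
\ref{unseen}, for every observable $\Psi$,
\begin{equation}\label{detached}
\langle\Psi\rangle=\E\,\Omega'(\Psi')+o(1)\ .
\end{equation}

Given $A_2$, the chain is attached at two independent uniform points $i,j$
of the bulk, and its $r+1$ bonds carry independent copies $J_0,\ldots,J_r$
of $J$. All of these are independent of the bulk disorder. We sum over the
spins of the chain one at a time, using
$$
\sum_{\tau=\pm1}(1+tx\tau)(1+u\tau y)=2(1+tu\,xy)\ .
$$
The marginal of $\omega$ on the bulk is thus $\omega'$ reweighted by
$1+T\sigma_i\sigma_j$, where
$$
T=\prod_{\ell=0}^r\tanh(\beta J_\ell)\ ,\qquad \E(T^{2m})=\mu_m^{r+1}\ .
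$$
Lemma \ref{unseen}, followed by Lemma \ref{one} applied to $\omega'$, gives
\begin{equation}\label{attached}
\langle\Phi\rangle=\sum_{m=0}^n\mu_m^{r+1}\,
\E\,\Omega'(\Phi'C'_{s,m})+R+o(1)\ ,\qquad |R|\leq K\mu_{n+1}^{r+1}\ .
\end{equation}

Insert (\ref{detached}), with $\Psi=\Phi C_{s,m}$, into (\ref{attached}).
The term $m=0$ cancels the left hand side, and we are left with
\begin{equation}\label{key}
\limsup_{N\to\infty}\Big|\sum_{m=1}^n\mu_m^{r+1}
\langle\Phi C_{s,m}\rangle\Big|\leq K\mu_{n+1}^{r+1}
\qquad\mbox{for every }r\geq2\ .
\end{equation}
Here neither $K$ nor the averages depend on $r$. We conclude by induction
on $n$. If $\langle\Phi C_{s,m}\rangle\to0$ for $1\leq m<n$ (an empty
condition when $n=1$), then (\ref{key}) becomes
$$
\limsup_{N\to\infty}|\langle\Phi C_{s,n}\rangle|
\leq K\Big(\frac{\mu_{n+1}}{\mu_n}\Big)^{r+1}\ ,
$$
and letting $r\to\infty$ proves (\ref{all}).

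Finally, let $s\geq2$ and let $\Phi$ be symmetric in its $s$ replicas. By
(\ref{C1}), the relation with $n=1$, divided by $s^2$, reads
\begin{equation}\label{sym}
\langle\Phi\,q^2_{1,s+1}\rangle=\frac{s-1}{2s}\langle\Phi\,q^2_{12}\rangle
+\frac{s+1}{2s}\langle\Phi\,q^2_{s+1,s+2}\rangle+o(1)\ .
\end{equation}
The two examples are $\Phi=q_{12}^2$ with $s=2$, and $\Phi=q_{1234}^2$ with
$s=4$. $\Box$


\section{Stochastic stability from the relations}\label{stab}

We now check that Theorem \ref{main} contains the stability property used
in \cite{bds}, and every relation generated by its expansion. Fix
$\beta'\in\mathbb{R}$ and put $\theta=\tanh\beta'$. Let
$$
\hat H_k=-\sum_{\nu=1}^kJ'_\nu\sigma_{i'_\nu}\sigma_{j'_\nu}\ ,\qquad
L_k=\E\ln\omega\big(e^{-\beta'\hat H_k}\big)\ ,
$$
with new independent symmetric signs $J'_\nu$ and uniform points
$i'_\nu,j'_\nu$. Let $\langle\cdot\rangle_k$ be the quenched average for
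the weights $\exp(-\beta H_N-\beta'\hat H_k)$. Below, $P_{\alpha'}$ is
independent of everything else.

\begin{proposition}\label{ss}
In the setting of Theorem \ref{main}, for all fixed $\alpha'\geq0$ and
$\beta'\in\mathbb{R}$, and every observable $\Phi$, as $N\to\infty$
\begin{align*}
\E\langle\Phi\rangle_{P_{\alpha'}}&=\langle\Phi\rangle+o(1)\ ,\\
\E L_{P_{\alpha'}}&=\alpha'\sum_{n\geq1}\frac{\theta^{2n}}{2n}
\big(1-\langle q^2_{1\cdots2n}\rangle\big)+o(1)\ .
\end{align*}
\end{proposition}
\textbf{Proof}. For $\Phi$ an observable of $s$ replicas, averaging
(\ref{series}) with $t=\pm\theta$ gives
\begin{equation}\label{stepPhi}
\langle\Phi\rangle_{k+1}-\langle\Phi\rangle_k
=\sum_{n\geq1}\theta^{2n}\langle\Phi C_{s,n}\rangle_k\ .
\end{equation}
The series is dominated, uniformly in $N$, by a constant times
$\sum_nb_{2n}\theta^{2n}<\infty$. Suppose that
$\langle\Psi\rangle_k-\langle\Psi\rangle\to0$ for all observables $\Psi$,
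which is trivial for $k=0$. Then each term of the series tends to zero by
Theorem \ref{main}, so the same statement holds for $k+1$. Hence it holds
for all $k$.

Next, expanding $\ln(1+\theta J'x)$ and using
$\ln\cosh\beta'=\sum_{n\geq1}\theta^{2n}/(2n)$, we get
\begin{equation}\label{stepL}
L_{k+1}-L_k=\sum_{n\geq1}\frac{\theta^{2n}}{2n}
\big(1-\langle q^2_{1\cdots2n}\rangle_k\big)\ .
\end{equation}
By the first part, the subscript $k$ on the right can be dropped at the
cost of $o(1)$. Since $L_0=0$ and $|L_k|\leq k|\beta'|$, both claims follow
by dominated convergence in the Poisson average. $\Box$

\medskip
The second formula is Lemma 3 of \cite{bds}, now without any regularity
assumption. The relations of \cite{bds} are read off as the coefficients of
$\alpha'^k\beta'^m$, $k\geq2$, in the expansion of $\E L_{P_{\alpha'}}$.
These can be identified as follows. The $m$-th derivative of $L_k$ in
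$\beta'$ is an averaged cumulant of $-\hat H_k$, hence $O(k^m)$, so the
Poisson average can be differentiated term by term. The coefficient of
$\alpha'^k/k!$ is the $k$-th forward difference of $L_0,L_1,\ldots$ at
zero. By (\ref{stepL}) and $k-1$ applications of (\ref{stepPhi}), for
$k\geq2$ its Taylor series in $\theta$ is
$$
-\sum_{n_1,\ldots,n_k\geq1}\frac{\theta^{s_k}}{2n_1}
\big\langle q^2_{1\cdots s_1}\,C_{s_1,n_2}\cdots C_{s_{k-1},n_k}
\big\rangle\ ,\qquad s_\ell=2(n_1+\cdots+n_\ell)\ .
$$
Each power of $\theta$, and so each power of $\beta'$, collects finitely
many terms. All of them are of the form (\ref{all}), and tend to zero.


\section{Conclusion and outlook}

In the VB model with symmetric couplings and no external field, the AC
relations and their multi-overlap analogues follow from the abundance of
chains in the random graph. They hold in the thermodynamic limit at every
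connectivity and every positive temperature, and they imply stochastic
stability in the form of Proposition \ref{ss}.

The argument needs points of degree two, so it does not apply as it stands
to fully connected models, or to regular graphs of degree three or more. It
produces only relations that are linear in the quenched average. It would
be interesting to know whether the local structure of the graph can also
replace the perturbation in the identities of Ghirlanda-Guerra type studied
in \cite{dsf,pan}.


\appendix

\section{Formulas for the low orders}\label{formulas}

If $\Phi$ is symmetric in its $s$ replicas, the terms of (\ref{defC}) with
the same $|S|=a$ have the same average against $\Phi$, and (\ref{all})
becomes
$$
\sum_{a=0}^{\min\{s,2n\}}(-1)^a\binom sa\binom{s+2n-a-1}{s-1}
\big\langle\Phi\,q^2_{\{1,\ldots,a\}\cup\{s+1,\ldots,s+2n-a\}}\big\rangle
\longrightarrow0\ .
$$
For $n=1$ this is (\ref{sym}), which is Theorem 5 of \cite{bds}. For $n=2$
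it is the general 4-overlap relation of Section 6 there, multiplied by $s$.
For instance, $\Phi=q^2_{1234}$ gives
$$
\big\langle q_{1234}^2\big(q_{1234}^2-16q_{1235}^2+60q_{1256}^2
-80q_{1567}^2+35q_{5678}^2\big)\big\rangle\longrightarrow0\ .
$$
For $\Phi=q^2_{1\cdots s}$, with $s$ even and $n$ arbitrary, we get the
relations of \cite[Corollary 1]{dsf}, here for the unperturbed measure.

Taking $n=1$ and $\Phi=q_{12}^4$, $q_{12}^2q_{13}^2$, $q_{12}^2q_{34}^2$,
and relabelling replicas, we see that each of the following tends to zero:
\begin{align*}
R_1&=\langle q_{12}^6-4q_{12}^2q_{23}^4+3q_{12}^2q_{34}^4\rangle\ ,\\
R_2&=\langle2q_{12}^2q_{23}^4+q_{12}^2q_{23}^2q_{31}^2
-3q_{12}^2q_{13}^2q_{14}^2-6q_{12}^2q_{23}^2q_{34}^2
+6q_{12}^2q_{23}^2q_{45}^2\rangle\ ,\\
R_3&=\langle2q_{12}^2q_{34}^4+4q_{12}^2q_{23}^2q_{34}^2
-16q_{12}^2q_{23}^2q_{45}^2+10q_{12}^2q_{34}^2q_{56}^2\rangle\ .
\end{align*}
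The relation of degree six at the end of Section 5 of \cite{bds} is the
combination $(R_1-4R_2+3R_3)/12$.


\begin{thebibliography}{99}

\bibitem{ac} M. Aizenman, P. Contucci, {\em On the stability of the
quenched state in mean-field spin-glass models}, J. Stat. Phys. {\bf 92}
(1998), 765--783.

\bibitem{bds} A. Barra, L. De Sanctis, {\em Stability properties and
probability distributions of multi-overlaps in dilute spin glasses},
J. Stat. Mech. (2007), P08025; arXiv:cond-mat/0612041.

\bibitem{cp} A. Coja-Oghlan, W. Perkins, {\em Bethe states of random factor
graphs}, arXiv:1709.03827.

\bibitem{dsf} L. De Sanctis, S. Franz, {\em Self-averaging identities for
random spin systems}, arXiv:0705.2978.

\bibitem{fisher} M. E. Fisher, {\em Transformations of Ising models},
Phys. Rev. {\bf 113} (1959), 969--981.

\bibitem{flt} S. Franz, M. Leone, F. L. Toninelli, {\em Replica bounds for
diluted non-Poissonian spin systems}, J. Phys. A {\bf 36} (2003), 10967;
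arXiv:cond-mat/0307367.

\bibitem{gg} S. Ghirlanda, F. Guerra, {\em General properties of overlap
probability distributions in disordered spin systems. Towards Parisi
ultrametricity}, J. Phys. A {\bf 31} (1998), 9149--9155.

\bibitem{gr} L. Goldstein, Y. Rinott, {\em Multivariate normal
approximations by Stein's method and size bias couplings}, J. Appl. Probab.
{\bf 33} (1996), 1--17.

\bibitem{jvw} F. Jaeger, D. L. Vertigan, D. J. A. Welsh, {\em On the
computational complexity of the Jones and Tutte polynomials}, Math. Proc.
Cambridge Philos. Soc. {\bf 108} (1990), 35--53.

\bibitem{pan} D. Panchenko, {\em The M\'ezard-Parisi ansatz via the
Franz-De Sanctis identities}, arXiv:2612.20232.

\bibitem{sb1} P. Sollich, A. Barra, {\em Notes on the polynomial identities
in random overlap structures}, J. Stat. Phys. {\bf 147} (2012), 351--374.

\bibitem{sb2} P. Sollich, A. Barra, {\em Spin glass polynomial identities
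from entropic constraints}, arXiv:1210.4429.

\bibitem{vb} L. Viana, A. J. Bray, {\em Phase diagrams for dilute spin
glasses}, J. Phys. C {\bf 18} (1985), 3037--3051.

\end{thebibliography}

\end{document}
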